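# Representation of Finite State Automata in Recurrent Radial Basis Function Networks of Square-Root Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frasconi, Gori, Maggini and Soda proved that a recurrent radial basis function network (R²BF) behaves as an automaton when its weights obey certain constraints. Their construction spends one unit per transition, and their logical threshold $\rho$ must shrink as the fan-in grows. We prove that, over a fixed alphabet, $O(\sqrt m)$ units represent any automaton with $m$ states, at one step per symbol, for every $\rho\le 2/5$. The best previous bound for noise-tolerant RBF networks was $O(\sqrt{m\log m})$. We also show that the new bound cannot be reached by analyzing the units one at a time. For networks that admit such an analysis, with arbitrary real parameters, the worst-case size is $\Theta\big(\sqrt{m\log m/\log(1/\rho)}\big)$ throughout $1/m\le\rho<1/2$.

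**Keywords:** Automata, analog noise, lower bounds, network size, recurrent radial basis functions

## 1. Introduction

A recurrent network has a continuous state, so it can follow an automaton on strings of unbounded length only if it keeps correcting its own errors. It is natural to ask how many units this correction costs.

Frasconi et al. (1996) studied error correction in R²BF networks, where a layer of Gaussian units feeds a layer of sigmoidal state neurons. Their main result (Theorem 3) says that a state starting in $\mathcal D=([0,\rho)\cup(1-\rho,1])^n$ stays there forever, provided the weights lie in an admissible domain $\Omega_a$. An automaton with $m$ states and $k$ symbols takes up to $km$ Gaussian units. Moreover, a state neuron of fan-in $\nu$ forces $\rho<1/(\nu+1)$. The authors read this restriction as evidence that automaton behavior is hard to obtain in large networks.

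We obtain the same invariance of the whole of $\mathcal D$ with a fixed threshold and far fewer units.

- For every $\rho\le2/5$, $O(\sqrt m)$ units suffice (Theorem 2, our main result).
- For every $\rho<1/2$, $O\big(\sqrt{m(1+\log m/\log(1/\rho))}\big)$ units suffice, even with one feedback connection per Gaussian unit and centers fixed on hypercube vertices (Theorem 1).
- A network that withstands independent errors of size $\eta$ on its feedback connections needs $\Omega\big(\sqrt{m\log m/\log(1/\eta)}\big)$ units in the worst case (Theorem 3).

The first bound escapes the third because all Gaussian units read the *same* perturbed state. We let a small group of units estimate the effect of the perturbation on the others, and then cancel it.

Section 2 discusses earlier work and section 3 fixes the model. Section 4 contains the constructions, section 5 the lower bounds, and section 6 the conclusions.

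## 2. Related Work

Stable encodings of automata in sigmoidal networks were given by Omlin & Giles (1996) and Carrasco et al. (2000). Their size is linear in $m$.

Smaller networks are known for threshold units. Alon et al. (1991) proved the bounds $O(m^{3/4})$ and $\Omega((m\log m)^{1/3})$. Horne & Hush (1996) and Indyk (1995) reached $O(\sqrt m)$ with several layers or steps per symbol. Their matching lower bounds restrict the state code and the weights, respectively. Threshold networks can be simulated stably by analog ones (Šíma, 1997), but the guaranteed tolerance decreases as the weights grow.

The closest result is due to Šorel & Šíma (2004). They implement any automaton with $O(\sqrt{m\log m})$ RBF units, robustly under analog noise. Their networks consist of maximum-norm units with a general activation function, whereas we keep the Euclidean Gaussian and sigmoidal layers of Frasconi et al.

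Several of our tools are borrowed. Reading many bits from one weight through comparisons goes back to Lupanov (1973). Look-ahead is a standard way to pipeline a state machine (Lin & Messerschmitt, 1991). Our priority gates are decision lists (Rivest, 1987), realized with the usual geometric weights. Lemma 3 expands a product of series and truncates it as a whole, an idea taken from Sherstov (2013). His theorem preserves the degree of a polynomial up to a constant factor. We must preserve the number of terms, and for this we combine the truncation with an error-correcting code.

## 3. Networks, Boxes and Tolerance

The alphabet $\Sigma$ has $k\ge2$ symbols, presented as distinct Boolean vectors $I_a$. Constants in asymptotic notation depend only on $k$. An automaton is deterministic, with a set $Q$ of $m\ge2$ states and next-state function $\delta$.

- *Network.* There are $h$ RBF units, $n$ state neurons, and one sigmoidal output neuron that reads the state. The size is $n+h$. RBF unit $r$ reads the input and a set $S_r$ of state neurons. On symbol $a$ and state $x\in[0,1]^n$, its output is
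$$e^{-\|I_a-c'_r\|^2/\sigma_r^2}\,G_r(x),\qquad G_r(x)=\exp\Big(-\sum_{l\in S_r}(x_l-c_{rl})^2/\sigma_r^2\Big).$$
The activation of state neuron $j$ is an affine function of these outputs, so it has the form
$$A_j(x,a)=w_j+\sum_{r=1}^h W_{jra}G_r(x).\tag{1}$$
The next state $F(x,a)$ has coordinates $f(A_j(x,a))$, where $f(z)=1/(1+e^{-z})$.

  A network is *standard* if it has one RBF unit for each pair $(a,l)$, with feedback from neuron $l$ only, center $(I_a,1)$, and a common width. This is the R²BF1 connection scheme of Frasconi et al.

- *Representation.* Let $0<\rho<1/2$. The set $\mathcal D$ is the union of the boxes
$$D_v(\rho)=\{x\in[0,1]^n:\|x-v\|_\infty<\rho\},\qquad v\in\{0,1\}^n.$$
A network *represents* an automaton at threshold $\rho$ if:
  1. for every vertex $v$ and symbol $a$ there is a vertex $v\cdot a$ with $F(D_v(\rho),a)\subseteq D_{v\cdot a}(\rho)$;
  2. there is an injective $X:Q\to\{0,1\}^n$ with $X(s)\cdot a=X(\delta(s,a))$;
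  3. on $D_{X(s)}(\rho)$ the output is above $1-\rho$ if $s$ is accepting, and below $\rho$ otherwise.

  Condition 1 gives the conclusion of Theorem 3 of Frasconi et al.

- *Recognition.* Our lower bounds need less. A network *recognizes* a language at threshold $\rho$ if there are vertices $v(u)$, $u\in\Sigma^*$, with $F(D_{v(u)}(\rho),a)\subseteq D_{v(ua)}(\rho)$, and the output on $D_{v(u)}(\rho)$ is above $1-\rho$ for words of the language and below $\rho$ for the others.

- *Tolerance.* Let $0<\eta<1/2$. A recognizing network is *$\eta$-tolerant* if, for every $v=v(u)$, each $A_j(v,a)$ keeps its sign when every RBF unit is evaluated at its own arbitrary point of $D_v(\eta)$.

A stability proof that bounds each RBF output separately on a box establishes $\rho$-tolerance. In particular, the networks given by $\Omega_a$ are $\rho$-tolerant.

## 4. Small R²BF Networks Working as Automata

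We first write the next-state function with few gates, and then realize the gates in two ways. By adding unreachable states, we may assume that $m$ exceeds any given constant.

### 4.1. A canonical form with few gates

**Definition.** [Comparison gate] Fix injective binary codes $E$ for *rows* $i\in\{1,\dots,R\}$ and $E'$ for *offsets* $t\in\{0,\dots,B-1\}$, of lengths $O(R)$ and $O(B)$. A comparison gate reads a row register, an offset register and a set of inhibitors, all disjoint. It has parameters $\alpha_i\in\{0,\dots,B\}$. Suppose the registers hold $E(i)$ and $E'(t)$. The gate outputs 0 if some inhibitor is 1. Otherwise it outputs the truth value of $t<\alpha_i$ or, in a second version, of $t\ge\alpha_i$. On other register contents it may output either Boolean value.

Let $B=2^b$ with $2\le B\le m^{1/4}$. Put $\ell=\lceil\log_2m\rceil+1$ and $d=\lceil\ell/b\rceil$, and let $R$ be the least power of two with $R\ge\sqrt{2^\ell d}$.

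**LEMMA 1** *For any automaton and any codes $E,E'$, there are $n=O(\sqrt{md})$, an injective $X:Q\to\{0,1\}^n$, and OR, NOR or comparison gates $\Gamma_{j,a}$ such that*
$$\Gamma_{j,a}(X(s))=X_j(\delta(s,a))\quad\text{for all }j,s,a.$$
*One coordinate of $X$ indicates acceptance. Whether $\Gamma_{j,a}$ is a NOR gate does not depend on $a$. The comparison gates read only $O(d)$ different pairs of registers, and for $B=2$ they can be avoided altogether.*

**Proof:** Give the states distinct names of $\ell$ bits, the last bit indicating acceptance. Put $C=2^\ell/R$, so that $C\ge B$ for large $m$. Split a name into a row $i$ and one of $C$ columns. Split the column into a block $\beta$ and an offset $t$.

We first build a layered circuit for an arbitrary table from $\ell$-bit strings to $\{0,\dots,B-1\}$. Values needed later are carried forward by one-input OR gates. Layer 0 holds the name and its complement. In layer 1, NOR gates produce the one-hot codes of $i$, $\beta$ and $t$. In layer 2, OR gates produce $E(i)$ and $E'(t)$.

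Suppose that for each $(i,\beta)$ we are given a map $\varphi_{i\beta}$ of the offsets into themselves whose fibers are intervals, possibly empty:
$$\varphi_{i\beta}^{-1}(c)=\{t:\alpha_{i\beta c}\le t<\alpha'_{i\beta c}\}.$$
For each $(\beta,c)$, take the comparison gates for $t<\alpha_{i\beta c}$ and $t\ge\alpha'_{i\beta c}$, inhibited by the one-hot bits of the other blocks. The NOR of all gates with a given $c$ equals 1 exactly when $\varphi_{i\beta}(t)=c$. So two layers with $2C+B$ gates compute the one-hot code of $\varphi_{i\beta}(t)$.

By sorting, any map of the offsets into themselves is a permutation followed by a nondecreasing map. Both have interval fibers. We therefore apply the permutations in layers 3–4, recode by $E'$ in layer 5, and apply the nondecreasing maps in layers 6–7. In layer 8, OR gates produce the bits of the table entry and their complements.

For $B=2$, let layer 1 produce the one-hot column instead. For each column and each value $c$, take the NOR of the other columns and of the rows whose entry in that column differs from $c$. An OR over the columns gives the one-hot entry, which is carried to layer 7.

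Now use $k^8d$ tables, holding the base-$B$ digits of the names of $\delta(s,u)$ for all $|u|=8$. Also carry layer 0 to layer 7. Each layer has $O(R+dC)=O(\sqrt{md})$ gates. Let $Y_p(s)$ be the contents of layer $p$ on the name of $s$, and set
$$X(s)=\big(Y_p(\delta(s,u))\big)_{0\le p\le7,\ |u|=7-p}.$$
Part $(p,u)$ of $X(\delta(s,a))$ is $Y_p(\delta(s,au))$. For $p\ge1$, the gates of layer $p$ compute it from part $(p-1,au)$ of $X(s)$. For $p=0$ we have $|au|=8$, so OR gates of layer 8 compute it from $Y_7(s)$. Finally, $Y_7(s)$ contains the name of $s$, and there are $O(1)$ parts. ∎

Given the acceptance coordinate, an output neuron of large gain satisfies condition 3. It remains to realize the gates on every box.

### 4.2. A weight space for every threshold

**Definition.** [Priority gate] A priority gate of height $H$ has a default $o\in\{0,1\}$ and priorities $\pi(l)\in\{0,\dots,H\}$. On $v\in\{0,1\}^n$ it outputs
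$$o+\max\{\pi(l):v_l=1\}\pmod 2,\qquad \max\emptyset=0.$$

OR and NOR gates have height 1, with defaults 0 and 1. With one-hot codes $E,E'$, comparison gates have default 0 and height $2B+2$. For $t<\alpha_i$, give offset $t$ priority $2t+2$ and row $i$ priority $2\alpha_i+1$. For $t\ge\alpha_i$, use $2t+1$ and $2\alpha_i$. Inhibitors get priority $2B+2$.

**LEMMA 2** *Let $H\rho^2<(1-\rho)^2$, and let $\Gamma_{j,a}$ be priority gates of height $H\ge1$ whose defaults $o_j$ do not depend on $a$. Then some standard network satisfies condition 1 with $(v\cdot a)_j=\Gamma_{j,a}(v)$. This remains true when each RBF unit is evaluated at its own point of $D_v(\rho)$.*

**Proof:** With $h=kn$, choose
$$\frac1{\sigma^2}=\frac{(H+1)\ln(4h)}{(1-\rho)^2-H\rho^2},\qquad \Lambda=4h\,e^{\rho^2/\sigma^2},\qquad w>2f^{-1}(1-\rho).$$
Neuron $j$ gets bias $(-1)^{o_j+1}w$. If $l$ has priority $\pi\ge1$ in $\Gamma_{j,a}$, the weight from unit $(a,l)$ to neuron $j$ is $(-1)^{o_j+\pi+1}w\Lambda^\pi$. All other weights are zero.

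Call unit $(a,l)$ active if $a$ is the current symbol and $v_l=1$. Active units output at least $e^{-\rho^2/\sigma^2}$, and the others at most $e^{-(1-\rho)^2/\sigma^2}$. The inactive units thus contribute at most
$$hw\Lambda^He^{-(1-\rho)^2/\sigma^2}=w/4$$
in absolute value.

Let $\pi$ be the highest active priority. If $\pi=0$, the bias decides the sign. Otherwise, the active terms of priority $\pi$ have the required sign, and each has magnitude at least $4hw\Lambda^{\pi-1}$. The bias and the remaining active terms total at most $hw\Lambda^{\pi-1}$. In both cases the activation has the required sign and magnitude at least $w/2$. ∎

**THEOREM 1** *For every $0<\rho<1/2$, every automaton with $m$ states is represented at threshold $\rho$ by a $\rho$-tolerant standard network of size*
$$O\left(\sqrt{m\Big(1+\frac{\log m}{\log(1/\rho)}\Big)}\right).$$

**Proof:** If $\rho>1/4$, use Lemma 1 with $B=2$ and no comparison gates, and Lemma 2 with $H=1$. Otherwise let $B$ be the largest power of two not exceeding $\min\{1/(2\rho),m^{1/4}\}$, and let $H=2B+2$. Then $H\rho^2\le3\rho/2\le 3/8<(1-\rho)^2$, so both lemmas apply. In either case $d=O(1+\log m/\log(1/\rho))$. ∎

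**Remark 1.** (Large fan-in.) For $H=1$, Lemma 2 realizes OR gates of any fan-in at any $\rho<1/2$. The restriction $\rho<1/(\nu+1)$ thus comes from imposing the same threshold on the RBF layer as on the state layer.

### 4.3. Cancelling the state noise

Put $J_0=[0,2/5]$ and $J_1=[3/5,1]$. The *cell* of a Boolean vector $v$ is $\prod_lJ_{v_l}$.

A *Gaussian of sharpness $K$* is a function $\exp(-K\sum_{l\in S}(x_l-c_l)^2)$, where $S$ may be empty. Gaussians of equal sharpness in disjoint variables multiply to a Gaussian. A *Gaussian sum* is a linear combination of Gaussians, and its *length* is the number of terms. It is *moderate* if each term, coefficient included, and the first partial derivatives of each term are bounded by $R^{O(1)}$ on the unit cube.

For a small constant $\theta>0$, put
$$K=25\ln(1/\theta),\qquad\gamma(x)=e^{-K(x-4/5)^2},\qquad q=\lceil\theta^{-3/2}\rceil .$$
Then
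$$\theta\le\gamma\le1\ \text{ on }J_1,\qquad 0<\gamma\le\theta^4\ \text{ on }J_0.\tag{2}$$
Completing squares shows that $\gamma(x)$ times a polynomial of degree $D$ in $e^x$ is a Gaussian sum of sharpness $K$ and length at most $D+1$.

We also need approximate indicators of $J_1$. The quantity $y=(e^x-1)/(e-1)$ is below $0.29$ on $J_0$ and above $0.47$ on $J_1$. Let
$$\chi^{(D)}(x)=\Pr[\mathrm{Bin}(D,y)\ge0.38D].$$
This is a polynomial of degree at most $D$ in $e^x$, with coefficients bounded by $e^{O(D)}$, and it maps $[0,1]$ into $[0,1]$. Hoeffding's inequality gives
$$|\chi^{(D)}-\mathbf 1_{J_1}|\le e^{-D/100}\quad\text{on }J_0\cup J_1.\tag{3}$$

Each row will be detected by a single Gaussian, whose value varies greatly over the cell of that row. The next lemma shows that one short sum tracks this value for all rows.

**LEMMA 3** *For every sufficiently small constant $\theta$ there is $\kappa\in(0,1/2)$ with the following property. For every $R\ge2$ there are $L=O(\log R)$, words $c_1,\dots,c_R\in\{1,\dots,q\}^L$, and a moderate Gaussian sum $U$ in $qL$ variables, of sharpness $K$ and length $O(R^{1-\kappa})$, such that the Gaussians*
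$$g_i(x)=\prod_{\nu=1}^L\gamma(x_{\nu,c_i(\nu)})$$
*satisfy*
$$|U-g_i|+\sum_{i'\ne i}g_{i'}\le2R^{-\kappa}g_i\tag{4}$$
*on the cell of the vector that codes each symbol of $c_i$ in one-hot form.*

**Proof:** In estimates where $\theta$ is taken small, the implied constants are absolute.

*The words.* Let $\mu=\theta^{5/4}$ and $M=qe^{-\theta/4}$. A Hamming ball of radius $\mu L$ has at most $(eq/\mu)^{\mu L}\le e^{\theta L/4}$ elements. Greedy selection (Gilbert, 1952) gives at least $M^L$ words at pairwise distances greater than $\mu L$. Take $L=\lceil\log_MR\rceil$ and keep $R$ of them.

On the cell of $c_i$, (2) gives $g_{i'}/g_i\le\theta^{3p}$ when $c_{i'}$ is at distance $p$. Since $q\theta^3=o(\mu)$,
$$\sum_{i'\ne i}\frac{g_{i'}}{g_i}\le\sum_{p>\mu L}\binom Lp(q\theta^3)^p\le e^{-\mu L}(1+eq\theta^3)^L\le e^{-\mu L/2}.\tag{5}$$

*One factor.* Put $\chi_0=1$. For $p\ge1$ put $\chi_p=\chi^{(D_p)}$, where $D_p=\lceil400(p+1)\ln(1/\theta)\rceil$. By (2) and (3),
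$$|\gamma\cdot(\chi_p-\chi_{p-1})|\le\theta^{4p}\quad\text{on }J_0\cup J_1.$$
For one group of variables $x_1,\dots,x_q$, define
$$T_{-1}=\theta,\qquad T_0=\sum_l\gamma(x_l)-\theta,\qquad T_p=\sum_l\gamma(x_l)\big(\chi_p(x_l)-\chi_{p-1}(x_l)\big)\quad(p\ge1).$$
Suppose $x_c\in J_1$ and the other variables lie in $J_0$. Write $g=\gamma(x_c)\in[\theta,1]$. The series telescopes to $\sum_{p\ge-1}T_p=g$. Also $0\le T_0\le g-\theta+q\theta^4$, and $|T_p|\le q\theta^{4p}$ for $p\ge1$.

Set $\omega_{-1}=1/2$ and $\omega_p=\theta^{-p/2}$ for $p\ge0$. Then
$$\sum_p\omega_p|T_p|\le g-\theta/2+O(\theta^2)\le g\,e^{-\theta/3}.\tag{6}$$
If $N_p$ denotes the length of $T_p$, then
$$\sum_p\omega_p^{-4}N_p\le17+q+q\sum_{p\ge1}\theta^{2p}(D_p+1)=q\big(1+O(\theta^{3/2})\big)\le q\,e^{\theta/4}.\tag{7}$$

*The product.* Multiply the $L$ series, one for each group. On the cell of $c_i$, the expansion converges absolutely to $g_i$. Let $U$ be the sum of those products $\prod_\nu T_{p_\nu}$ for which
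$$\prod_\nu\omega_{p_\nu}\le e^{-\theta L/4}.$$
This definition does not involve $i$. By (6), the omitted products have total absolute value at most
$$e^{\theta L/4}e^{-\theta L/3}g_i=e^{-\theta L/12}g_i\le e^{-\mu L/2}g_i.\tag{8}$$
A retained product has $\prod_\nu\omega_{p_\nu}^{-4}\ge e^{\theta L}$. By (7), the length of $U$ is at most
$$e^{-\theta L}q^Le^{\theta L/4}=M^Le^{-\theta L/2}\le MR\,e^{-\mu L/2}.$$
With $\kappa=\mu/(2\ln M)$ we have $e^{-\mu L/2}\le R^{-\kappa}$. This proves the bound on the length and, by (5) and (8), inequality (4).

For $\theta\le1/4$, the positive indices of a retained product sum to at most $L$. Its polynomials therefore have total degree $O(L)$. So its terms and their derivatives are bounded by $e^{O(L)}=R^{O(1)}$. ∎

We can now prove the main result.

**THEOREM 2** *For every $0<\rho\le2/5$, every automaton with $m$ states is represented at threshold $\rho$ by an R²BF network of size $O(\sqrt m)$. In particular, any state that starts in $\mathcal D$ remains in $\mathcal D$ on every input string. The network is $m^{-c}$-tolerant for a constant $c$.*

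**Proof:** Fix $\theta$ as in Lemma 3, small enough that $K\ge\ln(2k)$. Let $B=2^b$ be the largest power of two not exceeding $m^{\kappa/2}/16$. In Lemma 1 we then have $d=O(1)$ and $\sqrt m\le R=O(\sqrt m)$, so $B\le R^\kappa/16$.

*Codes.* Let $E'(t)$ be the binary expansion of $t$. Every Boolean function of $p$ variables has a circuit with $O(2^p/p)$ gates of fan-in at most two (Lupanov, 1958). Hence a circuit with $O(R)$ gates computes the $qL$ one-hot bits of $c_i$ from the $\log_2R$ bits of $i-1$. Let $E(i)$ list the inputs and all gate values of this circuit. A row register holds some $E(i)$ exactly when it avoids $O(R)$ *forbidden patterns*, each expressing that one gate has the wrong value. Each pattern involves at most three coordinates. Apply Lemma 1 with these codes.

*Comparisons.* As a function of $z=e^x$, $1/\gamma$ is analytic in $|z-2|<2$, while $x\in[0,1]$ gives $|z-2|\le1$. Its Taylor polynomial of degree $D$ at $z=2$ therefore has error $O((2/3)^D)$ there, and its coefficients are bounded by $e^{O(D)}$. Multiply this polynomial by $\gamma\chi^{(D)}$, with a suitable $D=O(\log m)$. We get a moderate Gaussian sum $\lambda$, of sharpness $K$ and length $O(\log m)$, within $1/(8B)$ of $\mathbf 1_{J_1}$ on $J_0\cup J_1$.

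For an offset register $x'$, the sum $\tau=\sum_{l<b}2^l\lambda(x'_l)$ satisfies $|\tau-t|\le1/8$ on the cell of $E'(t)$. Given the parameters of a comparison gate, put
$$S=\sum_{i=1}^R(\alpha_i-\tfrac12)\,g_i-\tau U .\tag{9}$$
Since $\tau$ and $U$ have disjoint variables, $S$ is a moderate Gaussian sum of length $R+O(R^{1-\kappa}\log^2m)=O(R)$. Its Gaussians depend only on the pair of registers.

On the cell of $(E(i),E'(t))$ we have $|\tau|\le B$, and (4) gives
$$\Big|\frac S{g_i}-\big(\alpha_i-\tfrac12-t\big)\Big|\le\frac18+2BR^{-\kappa}\le\frac14 .$$
Thus $S>0$ if $t<\alpha_i$, and $S<0$ otherwise. In both cases $|S|\ge g_i/4\ge\theta^L/4$.

*Detectors.* Consider a Boolean pattern on at most three coordinates. Cover its cell by $O(1)$ Euclidean balls of radius $1/10$, with centers $z$ in the cell. In these coordinates put
$$V(x)=\sum_z\exp\big(K'(1/50-\|x-z\|^2)\big).$$
Then $V\ge e^{K'/100}$ on that cell. Every other cell is at distance at least $1/5$, so there $0\le V=O(e^{-K'/50})$.

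*Gates.* To an OR gate we assign $-1+\sum V$, with one detector for each pattern "this input is 1". To a NOR gate we assign the negative of this sum. To a comparison gate we assign $\pm S-\sum V$, with detectors for the forbidden patterns of its row register and for the patterns "this inhibitor is 1".

We have $\sup|S|\le m^{O(1)}$ and $\theta^L\ge m^{-O(1)}$. Take $K'\ge\ln(2k)$ to be a large constant multiple of $\log m$. Then, within each gate, a detector whose pattern is present exceeds $2+\sup|S|$, and the detectors whose patterns are absent total at most $\theta^L/8$.

Consequently, on *every* cell of the state space, each assigned sum has constant sign and magnitude at least $\theta^L/8$. The sign gives the value of the gate wherever that value is specified. All the sums are moderate. Together they use $O(n+dR)=O(\sqrt m)$ different Gaussians.

*Symbols.* For each of these Gaussians $G$, of sharpness $K''\in\{K,K'\}$, create $k$ RBF units with feedback part $G$, width $1/\sqrt{K''}$, and input centers $I_{a'}$, $a'\in\Sigma$. The matrix
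$$\big(e^{-K''\|I_a-I_{a'}\|^2}\big)_{a,a'}$$
has unit diagonal and off-diagonal entries at most $1/(2k)$. So it has an inverse of $\infty$-norm at most 2. We can therefore give $G$ any prescribed coefficient for each symbol, and make $A_j(\cdot,a)$ equal to the sum assigned to $\Gamma_{j,a}$.

The weighted RBF outputs still have derivatives bounded by $m^{O(1)}$, and the activations at vertices have magnitude at least $m^{-O(1)}$. So the signs survive independent perturbations of size $m^{-c}$, for a large constant $c$.

Finally, multiply all weights by a positive number large enough that every activation exceeds $f^{-1}(1-\rho)$ in magnitude on every cell. This changes no sign. Each box $D_v(\rho)$ lies in the cell of $v$, so conditions 1 and 2 hold. ∎

**Remark 2.** (Persistent noise.) Further scaling brings each new state arbitrarily close to a vertex. Hence, for any $\rho'<2/5$, an adversary may move every state neuron by up to $\rho'$ within $[0,1]$ at every step without affecting the computation.

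**Remark 3.** (Full connectivity.) For $\rho\le1/5$, size $O(\sqrt m)$ is attained even if all RBF units have the same width and read all state neurons. Use the intervals $[0,1/5]$ and $[4/5,1]$, and take $\gamma(x)=\theta^{5(1-x)}$, which again satisfies (2). As the detector of a pattern $v$, take $\exp(K'(7/10-\sum_l|x_l-v_l|))$. The proof now produces sums of exponentials of affine functions. Multiplying them by $e^{-K\|x\|^2}$ preserves their signs and turns every term into a multiple of a fully connected Gaussian.

## 5. Lower Bounds on the Network Size

We count the languages that small networks recognize. The difficulty is that weights, centers and widths are unbounded real numbers.

**THEOREM 3** *For every $m\ge2$ and $0<\eta<1/2$, there is an automaton with $m$ states such that every $\eta$-tolerant network recognizing its language has size*
$$\Omega\left(\sqrt{\frac{m\log m}{\log(1/\eta)}}\right).$$
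*The same bound holds for standard networks that recognize the language at threshold $\eta$, with no tolerance hypothesis.*

**Proof:** Take $Q=\mathbb Z_m$, with 0 as the initial and only accepting state. Let one symbol $a$ add 1, and let the other symbols act by an arbitrary map of $Q$. For $a'\ne a$, the accepted words of the form $a^ia'a^j$ determine this map. So there are at least $m^m$ languages.

We assign to each $\eta$-tolerant network of size at most $N$ a *signature* of $O(N^2\log(1/\eta))$ bits that determines its language. This proves the bound.

We use only the form (1), with arbitrary coefficients $W_{jra}$. In a standard network, the $k$ terms that read the same neuron can be merged. The merged terms depend on different coordinates, so for them recognition at threshold $\eta$ implies $\eta$-tolerance. Thus the argument covers standard networks too.

Absorb any constant $G_r$ into the constant terms, and record $n$ and the remaining $h$. If $h=0$, the signs of the constant terms determine all transitions, so assume $h\ge1$. Put
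$$P=\lceil32/\eta^2\rceil,\qquad\varepsilon=\frac1{100P},\qquad\zeta=\frac{\varepsilon}{hP}.$$

*Step 1: the Gaussians.* Write $G_r=\text{const}\cdot\exp(\lambda_rP\psi_r)$, where $\lambda_r>0$ and $\psi_r$ has range $[0,1]$ on the cube.

The oscillation of $(x-c)^2$ on a subinterval of $[0,1]$ of length $\eta$ is at least $\eta^2/4$ times its oscillation on $[0,1]$. Indeed, for $c\in[0,1]$ the former is at least $\eta^2/4$ and the latter at most 1. For $c$ at distance $g$ from $[0,1]$, the former is at least $2g\eta+\eta^2$ and the latter is $2g+1$. Oscillations add over coordinates. Hence the range of $P\psi_r$ on each $D_v(\eta)$ is an interval of length at least 8.

The $\psi_r$ lie in the unit ball of the space spanned by $1,x_l,x_l^2$, under the supremum norm. This ball has a $(1/P)$-net with at most $(3P)^{2n+1}$ points. Record a net point $\tilde\psi_r$ for each $r$, and put
$$p_r=p_r(v)=\Big\lceil P\inf_{D_v(\eta)}\tilde\psi_r\Big\rceil+3.$$
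Then $2\le p_r\le P-2$, and $P\psi_r$ takes every value of $[p_r-1,p_r+2]$ on $D_v(\eta)$. Also record $\xi_r$, the value of $e^{-\lambda_r}$ rounded down to a multiple of $\varepsilon/P$. This step costs $O(nh\log P)$ bits.

*Step 2: a relative margin.* Fix $(j,a)$, and let $E_r(t)=(e^{\lambda_rt}-1)/(e^{\lambda_r}-1)$. The activation can be written as
$$s_0z_0+\sum_{r=1}^hs_r\tau_rE_r(P\psi_r),\qquad s_r=\pm1,\quad z_0,\tau_r\ge0.$$
Record the signs and whether $z_0=0$. If all $\tau_r$ vanish, record this fact; nothing more is needed for $(j,a)$. Otherwise normalize so that $\sum_r\tau_r=1$.

Let $v=v(u)$, and choose any $t_r\in[p_r,p_r+1]$. Put
$$z_r=\tau_rE_r(t_r)\ \ (r\ge1),\qquad S=\sum_{r\ge0}s_rz_r,\qquad Z=\sum_{r\ge0}z_r\ge1.$$
By tolerance, $S$ has the sign of $A_j(v,a)$, and it keeps this sign when each $t_r$ moves by $\pm1$. Since $E_r$ is convex and increasing with $E_r(0)=0$, such a move changes $z_r$ by at least $z_r/P$. Moving every term against the sign of $S$ gives $|S|\ge\sum_{r\ge1}z_r/P$. As $z_0\le|S|+\sum_{r\ge1}z_r$, we obtain
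$$|S|\ge Z/(3P).\tag{10}$$

*Step 3: the weights.* For each $r\ge1$, record which of the following cases holds, together with the integer $i_r$ if it is defined.

(a) If $\tau_r\ge\zeta$, let $i_r=\lfloor\ln(\tau_r/\zeta)/\varepsilon\rfloor$ and $\tilde\tau_r=\zeta e^{i_r\varepsilon}$. Take $t_r=p_r$.

(b) If $\zeta e^{-P\lambda_r}\le\tau_r<\zeta$, let $i_r=\lfloor\ln(\zeta/\tau_r)/\lambda_r\rfloor\le P$ and $\tilde\tau_r=\zeta e^{-i_r\lambda_r}$. Then $\tau_r\le\tilde\tau_r\le e^{\lambda_r}\tau_r$. Since $E_r(p_r+1)\ge e^{\lambda_r}E_r(p_r)$, we can choose $t_r\in[p_r,p_r+1]$ with $z_r=\tilde\tau_rE_r(p_r)$.

(c) If $\tau_r<\zeta e^{-P\lambda_r}$, take $t_r=p_r$. Then $z_r\le\zeta P=\varepsilon/h$, and we discard the term.

The integers of case (a) are nonnegative and sum to at most $\sum_r\tau_r/(\zeta\varepsilon)=hP/\varepsilon^2$. So they can be chosen in $P^{O(h)}$ ways. The records do not depend on $v$. For all $(j,a)$ together they cost $O(nh\log P)$ bits.

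Put $y_0=z_0$, and put $y_r=0$ in case (c). In cases (a) and (b), put
$$y_r=\tilde\tau_r\,e^{(p_r-1)\lambda_r}\sum_{l=0}^{p_r-1}\xi_r^{\,l}.$$
Here $y_r\le z_r\le e^{2\varepsilon}y_r$, because $E_r(p)=e^{(p-1)\lambda_r}\sum_{l<p}e^{-l\lambda_r}$ and the derivative of $\ln\sum_{l<p}\xi^l$ is at most $P$ on $[0,1]$. It follows that $\sum_r(z_r-y_r)\le3\varepsilon Z$. By (10), $\sum_rs_ry_r$ has the sign of $A_j(v,a)$, and
$$\Big|\sum_rs_ry_r\Big|\ge\frac1{4P}\sum_ry_r .\tag{11}$$

*Step 4: the scales.* Each nonzero $y_r$ has the form $c_r\exp(\nu_r\mu_r)$. The number $c_r\in[\zeta,P]$ and the integer $\nu_r\in[-P,P]$ are determined by $v$ and the records. The *scale* $\mu_r$ is $\lambda_r$ for $r\ge1$, and $\ln z_0$ for $r=0$. The whole network has at most $h+kn$ scales.

Let $J$ be the least integer with $(h+1)Pe^{-J\varepsilon}\le\varepsilon\zeta$. Record the sign of
$$\nu\mu-\nu'\mu'-i\varepsilon$$
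for all scales $\mu,\mu'$ and all integers $|\nu|,|\nu'|\le P$, $|i|\le J$. A family of $H$ affine functions on $\mathbb R^D$ has at most $(2H+1)^D$ sign vectors. So this record costs $O(N\log(NP))$ bits.

Suppose two networks have the same records and both reach $v$. Let $y_r$ and $y'_r$ be their terms for $(j,a)$. One index maximizes the exponent $\nu_r\mu_r$ in both networks. In each network, divide all terms by the exponential of this maximum. Now $\sum_ry_r\ge\zeta$. For each $r$, the two new exponents either differ by at most $\varepsilon$ or are both below $-J\varepsilon$. Therefore
$$\sum_r|y_r-y'_r|\le2\varepsilon\sum_ry_r+\varepsilon\zeta\le3\varepsilon\sum_ry_r .$$
Since $3\varepsilon<1/(4P)$, (11) shows that the two activations at $v$ have the same sign.

Complete the signature with the initial vertex and the Boolean function that the output neuron computes on vertices. By the same bound on sign vectors, this takes $O(n^2)$ bits. Induction on $|u|$ shows that networks with equal signatures have the same vertices $v(u)$, and hence the same language. The total length is $O(N^2\log P)=O(N^2\log(1/\eta))$. ∎

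**Remark 4.** (Sharpness.) For $1/m\le\rho<1/2$, Theorems 1 and 3 give the worst-case size $\Theta\big(\sqrt{m\log m/\log(1/\rho)}\big)$, both for standard and for $\rho$-tolerant networks. Taking $\eta=m^{-c}$ shows that Theorem 2 is optimal among networks of inverse-polynomial tolerance. For fixed $\rho\le2/5$, the networks of Theorem 2 are smaller than the best $\rho$-tolerant ones by a factor of order $\sqrt{\log m}$ in the worst case.

Without any tolerance we can prove slightly less, by counting one step at a time as in Koiran & Sontag (1998).

**THEOREM 4** *For every $m\ge2$, some automaton with $m$ states has a language that is recognized only by R²BF networks of size $\Omega(\sqrt{m/\log m})$.*

**Proof:** A set of binary words of length $T$ has at most $\min\{2^t,2^{2^{T-t}}\}$ residuals at depth $t$. Summing over $t$, it has an automaton with $O(2^T/T)$ states. So, for large $m$, we can choose $T$ with $2^T=\Theta(m\log m)$ such that $m$ states suffice for all $2^{2^T}$ such sets.

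At a vertex, $G_r(v)=G_r(0)\prod_lb_{rl}^{v_l}$ for suitable real $b_{rl}$. In a network of size at most $N\le m$, each activation at a vertex is thus a polynomial of degree at most $N+1$ in $O(N^2)$ parameters. By Warren (1968), $s\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(4eDs/p)^p$ sign vectors without zero entries.

Given the vertices reached by the binary words of length $t<T$, there are therefore $2^{O(N^2\log m)}$ possibilities at length $t+1$. The same bound covers the initial vertex and the final outputs. Hence $2^T=O(N^2\log^2m)$. ∎

## 6. Conclusions

First, the invariance proved by Frasconi et al. holds at the fixed threshold $2/5$ for every automaton, with $O(\sqrt m)$ units in place of $km$. This range includes every threshold allowed by their constraints once some state neuron has fan-in two.

Second, networks with single feedback connections and fixed centers work at every threshold below $1/2$. For $\rho\ge1/m$ we have determined their worst-case size up to a constant factor. No other centers, widths or connections improve its order if stability is proved unit by unit.

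Finally, these results are asymptotic and concern representation only. The constants are large, especially in Theorem 2. The weights have both signs and may be very large, and the RBF outputs are not Boolean-like. We do not know whether $O(\sqrt m)$ units suffice for all $2/5<\rho<1/2$, or whether Theorem 4 can be raised to $\Omega(\sqrt m)$.
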